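\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,geometry,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{result}{Result}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cP}{\mathcal P}
\newcommand{\MI}{\mathrm I}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\wO}{\widetilde O}
\newcommand{\wOm}{\widetilde\Omega}
\DeclareMathOperator{\Tr}{Tr}

\title{Nearly optimal time--memory tradeoffs for learning time-dependent quantum Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a time-dependent $n$-qubit Hamiltonian $H(t)$ with $s$ unknown Pauli terms from repeated runs of its dynamics. The error is measured in the time-constrained distance of Abbas et al., so the learned model must reproduce the evolution within diamond distance $\eps$ at all times. We assume that $H(t)$ has bounded operator norm, but not that it is continuous.

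We show that the Heisenberg limit can be reached, and that reaching it requires a quantum memory that grows polynomially with $1/\eps$. Let $\nu=\min\{n,s\}$. With $m\geq 3n$ ancilla qubits and runs of unit duration, the optimal number of runs lies between
\[
\wOm\Big(\frac{s}{\eps}+\frac{s}{\eps^{3/2}}\sqrt{\frac{\nu}{m}}\Big)
\qquad\text{and}\qquad
\wO\Big(\frac{s^2}{\eps}+\frac{s}{\eps^{3/2}}\sqrt{\frac{\nu}{m}}\Big).
\]
The memory-dependent term is thus determined in every parameter. For a fixed system and a fixed memory, the optimal precision exponent is $3/2$. If $H$ has a bounded $k$-th derivative, it is $1+1/(2k+2)$. For a single qubit driven during time $1/\eps$, a large memory gives $\widetilde\Theta(1/\eps)$ runs, whereas a polylogarithmic memory cannot beat the standard quantum limit of $\widetilde\Theta(1/\eps^2)$ runs.

The lower bounds allow arbitrary control, measurements during a run, and unlimited classical memory. They combine an entropy-production inequality with Talagrand's convex hull theorem.
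\end{abstract}

\tableofcontents

\section{Introduction}
Gates, annealing schedules and the fields measured by quantum sensors all change in time. Yet the theory of Hamiltonian learning at the Heisenberg limit, where error $\eps$ costs evolution time proportional to $1/\eps$, has been developed for static Hamiltonians \cite{HTFS23,DOS24,BLMT24,ACE25}. One obstacle is the error measure. The values of an unknown function cannot be recovered without a smoothness assumption, and under finite smoothness they cost polynomially more than $1/\eps$ \cite{KU20}.

Abbas, Cerrato, Escudero Guti\'errez, Grinko, Mele and Sinha \cite{ACE25} proposed to compare static Hamiltonians through their evolutions up to a given time. Their \emph{time-constrained distance} makes sense for every bounded time-dependent Hamiltonian, however irregular. It therefore lets us ask:
\begin{quote}
\centering\emph{What does it cost to learn a time-dependent Hamiltonian\\ well enough to predict its entire evolution?}
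\end{quote}
The answer depends on a resource that the static algorithm of \cite{ACE25} does not need at all, namely quantum memory. Heisenberg scaling is possible, but even for a single qubit it takes about $1/\eps$ ancilla qubits.

\subsection{Problem statement}
A \emph{drive} is a measurable family $H(t)=\sum_Ph_P(t)P$, $t\in[0,T]$, of traceless $n$-qubit Hamiltonians, written in the Pauli basis. Its \emph{support} is the set of $P$ for which $h_P$ is not identically zero. It is \emph{$s$-sparse} if the support has at most $s$ elements. Let $\mathcal U_{H,t}$ be the unitary channel that $H$ generates between times $0$ and $t$. As in \cite{ACE25}, we set
\[
d_T(H_1,H_2)=\sup_{t\in[0,T]}\tfrac12\|\mathcal U_{H_1,t}-\mathcal U_{H_2,t}\|_\diamond .
\]

The learner holds the $n$ system qubits, $m$ ancilla qubits and an unlimited classical memory. In one \emph{run}, the drive acts on the system from time $0$ to time $T$. The learner may interleave this evolution with arbitrary operations and measurements on all its qubits, and it may keep them coherent from one run to the next. This models a pulse or signal that can be triggered repeatedly. Making $R$ runs costs total evolution time $RT$.

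\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Drive Learning:} Let $H$ be an unknown $s$-sparse drive with $\op{H(t)}\le1$ for all $t$. Using $m$ ancilla qubits and as few runs as possible, output a drive $\widehat H$ such that $d_T(H,\widehat H)\le\eps$ with probability at least $0.9$.
\end{minipage}}

\subsection{Main results}
Throughout, $1\le s<4^n$, $\nu=\min\{n,s\}$, $T\ge1$, and $\eps$ is below a small constant. Tildes hide factors polylogarithmic in $s$, $T$ and $1/\eps$. Formal versions of the first result are Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{result}[Time--memory tradeoff]\label{res:main}
Let $T=1$ and $m\ge3n$. The optimal number of runs $R$ for Drive Learning satisfies
\[
\wOm\Big(\frac{s}{\eps}+\frac{s}{\eps^{3/2}}\sqrt{\frac{\nu}{m}}\Big)\ \le\ R\ \le\
\wO\Big(\frac{s^2}{\eps}+\frac{s}{\eps^{3/2}}\sqrt{\frac{\nu}{m}}\Big).
\]
If the support is known, the lower bound still holds and $s^2$ improves to $s\nu$. If $H$ is promised to have a bounded $k$-th derivative, both bounds hold with $3/2$ replaced by $1+\frac1{2k+2}$.
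\end{result}

The term $s^2/\eps$ is the evolution time obtained in \cite{ACE25} for static Hamiltonians. With enough memory, the same time suffices for arbitrary time dependence. With fixed memory, no finite order of smoothness allows Heisenberg scaling.

The two bounds agree in all parameters when $\eps\le\nu/(ms^2)$, or when $\eps\le1/(m\nu)$ if the support is known. For unrestricted drives, where $s=4^n-1$, they agree for every $m\ge 3n$:
\[
R=\widetilde\Theta\Big(\frac{4^n}{\eps}+\frac{4^n}{\eps^{3/2}\sqrt m}\Big).
\]
For comparison, learning one unitary in diamond distance takes $\Theta(4^n/\eps)$ queries \cite{HKOT23}. A whole trajectory of unitaries costs the same, up to logarithms, exactly when $m=\wOm(1/\eps)$.

For longer drives, memory accounts for the entire quadratic advantage of quantum metrology (Theorems~\ref{thm:long} and~\ref{thm:lower}).

\begin{result}[Long signals]\label{res:long}
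For single-qubit drives $h(t)Z$ of duration $T$, and $m\ge3$,
\[
\wOm\Big(\frac1\eps+\min\Big\{\frac{\sqrt{T/m}}{\eps^{3/2}},\frac1{m\eps^2}\Big\}\Big)\ \le\ R\ \le\
\wO\Big(\frac1\eps+\min\Big\{\frac{\sqrt{T/m}}{\eps^{3/2}},\frac1{\eps^2}\Big\}\Big).
\]
In particular, for $T=1/\eps$ we have $R=\widetilde\Theta(1/\eps^2)$ with polylogarithmically many ancilla qubits, and $R=\widetilde\Theta(1/\eps)$ with $1/\eps^2$ of them.
\end{result}

\subsection{Techniques}
\subsubsection{Relating the distance to the integrated Hamiltonian}
Let $F_H(t)=\int_0^tH(t')\,dt'$. For bounded drives of bounded duration, $d_T(H_1,H_2)$ is equivalent to $\sup_t\op{F_{H_1}(t)-F_{H_2}(t)}$ (Lemma~\ref{lem:distance}). Since $F_H$ is Lipschitz, it is enough to learn it on a grid of $N\approx1/\eps$ points.

\subsubsection{Upper bounds for learning}
The exponent $3/2$ can be seen on $h(t)Z$. Each of the $N$ grid cells carries a phase of size $\eps$. Assign $B=N/m$ consecutive cells to each memory qubit, and let it collect their phases with random signs. It gains a phase of about $\eps\sqrt B$ per run, so it yields one bit after $1/(\eps\sqrt B)$ runs. It has to yield $B$ bits, which takes $\sqrt B/\eps=\eps^{-3/2}/\sqrt m$ runs.

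For a general drive, we first find the relevant Pauli strings with the isolation technique of \cite{ACE25}. We then confine the Choi state of the evolution to the span of the corresponding Bell states, which can be stored in logarithmically many qubits. A reflection on this span provides the random signs without time reversal, and polynomial extrapolation removes the bias caused by non-commuting terms. To stop errors from adding up over the grid, we estimate integrals over all dyadic intervals. We reach error $\eps$ by repeatedly subtracting the current estimate and halving the error.

\subsubsection{Lower bounds for learning}
For a single qubit and $T=1$, we hide $N\approx1/\eps$ random signs $x$ in the drive. We must show that a learner with $q$ qubits gains only about $\sqrt{\eps q}$ bits per run on average. Counting measurement outcomes cannot do this, because one run may contain any number of measurements. The proof has three steps.

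First, if an unknown isometry is $\Delta$-close to a known one and the difference lies in a space of dimension $D$, then applying it reveals $O(\Delta\log 2D)$ bits. This holds whatever quantum information about the isometry is already in memory (Lemma~\ref{lem:entropy}).

Second, we compare a run on $x$ with a run on a reference point $\hat x$. Their difference is controlled by a seminorm of $x-\hat x$ whose value on a Gaussian vector is about $\eps\sqrt{Nq}$. This is the only place where the size of the memory enters (Lemma~\ref{lem:onerun}).

Third, an adaptive learner may choose a run for which this seminorm is unusually large at $x-\hat x$. When that happens, we reveal a hint that moves $\hat x$ towards $x$. Talagrand's theorem lets us choose hints whose length is small compared with the resulting decrease of $|x-\hat x|^2$. All hints together reveal only about $N/10$ bits (Theorem~\ref{thm:info}).

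\subsection{Relation to previous work}
Heisenberg scaling for static many-body Hamiltonians was obtained in \cite{HTFS23}. It was later extended to unknown supports and to sparse non-local Hamiltonians; see \cite{BLMT24,ACE25} and their references. Shin and Tong \cite{ST26} proved evolution-time lower bounds for sparse local Hamiltonians by counting dimensions in a truncated Dyson series. Our memory-independent term $\wOm(s/\eps)$ is in the same spirit.

Time-dependent local Hamiltonians were studied by Stilck Fran\c ca, Rouz\'e, Werner and M\"obus \cite{SRWM25}, and from weak measurements in \cite{JFAP26}. The former recover smooth coefficients pointwise, and list Heisenberg scaling and unknown supports as open directions. We obtain both in the time-constrained distance. The results are not directly comparable, since their error measure differs from ours and they need far less control.

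In metrology, Kura and Ueda \cite{KU20} determined the rates for estimating a phase function, with no memory constraint. Sign modulation and repeated passes have both been used to reconstruct waveforms \cite{CMYC14,ZD19}. An exponent $3/2$ also appears in the detection of an oscillating field of unknown frequency \cite{AMC25}, where it comes from Grover search and persists with unlimited memory. Advantages of quantum memory are known for learning states and channels \cite{CCHL21} and for sensing \cite{KPK26,KVC26}. To our knowledge, no tradeoff of the kind in Result~\ref{res:main} was known, even for one qubit. Table~\ref{tab} summarises the closest results.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|l}
 & Time dependence & Error measure & Evolution time\\\hline
\cite{ACE25} & none & time-constrained & $\widetilde\Theta(\eps^{-1})$\\
\cite{SRWM25} & analytic & coefficients, pointwise & $\wO(\eps^{-2})$\\
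Result~\ref{res:main} & $k$ derivatives & time-constrained & $\widetilde\Theta(\eps^{-1}+\eps^{-1-1/(2k+2)}m^{-1/2})$\\
Result~\ref{res:main} & arbitrary & time-constrained & $\widetilde\Theta(\eps^{-1}+\eps^{-3/2}m^{-1/2})$
\end{tabular}
\caption{Dependence on precision and memory, for fixed system size and $T=1$.}\label{tab}
\end{table}

\paragraph{Borrowed ideas.} The algorithm uses randomized reshaping \cite{HTFS23}, iterative cancellation \cite{HKOT23,DOS24,BLMT24}, polynomial extrapolation as in \cite{SRWM25,ST26}, and the dyadic method for prefix sums from differential privacy \cite{DNPR10}. Lemma~\ref{lem:entropy} is a relative of the small incremental entangling theorem \cite{VMV13}, and Lemma~\ref{lem:product} is an estimate of the type used for rough paths \cite{Lyo98}. The hints follow the pattern of perceptron and private multiplicative weights arguments \cite{HR10}. They play a role similar to the clean-up step in \cite{GSTW23}.

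\subsection{Future work}
\begin{enumerate}
\item \textbf{The memory-independent term.} We do not close the gap between $s/\eps$ and $s^2/\eps$ in Result~\ref{res:main}.
\item \textbf{Long drives.} The bounds in Result~\ref{res:long} agree if $mT\le1/\eps$, if $m$ is polylogarithmic, or if $m\ge T/\eps$. The remaining range is open, as is the optimal dependence on $T$ for non-commuting drives.
\item \textbf{Weaker control.} Our algorithm uses fast, noiseless multi-qubit operations. It would be useful to know which parts of the tradeoff can be reached without them.
\end{enumerate}

\section{Preliminaries}
\subsection{Notation}
We write $|u|$ for the Euclidean norm, $S$ for entropy and $\MI$ for mutual information. Information is measured in bits, and $\log=\log_2$. The integer $k\ge0$ is fixed, and implicit constants may depend on it.

If $N$ is a power of two, the \emph{$N$-grid} consists of the points $t_j=jT/N$, $0\le j\le N$. For $0\le i\le\log N$, the \emph{dyadic intervals of level $i$} divide $[0,T]$ into $2^i$ equal parts. Each $[0,t_j]$ is partitioned by dyadic intervals, with at most one from each level.

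\subsection{Hamiltonians}
Let $\mathscr C_k(n,s,T)$ be the set of $s$-sparse drives with $\op{H(t)}\le1$ for all $t$. For $k\ge1$ we also require that $H$ is $k$ times continuously differentiable and $\op{H^{(k)}(t)}\le1$. We write $F_H(t)=\int_0^tH$. For a set $\cP$ of Pauli strings, $F_H^{\cP}(t)$ is the part of $F_H(t)$ supported on $\cP$.

\subsection{Access model}
Formally, a learner is a finite decision tree. At each node it waits for a chosen time and then instantaneously applies a quantum instrument with finitely many outcomes to its $q=n+m$ qubits. The sequence of outcomes is its \emph{record}. The cost is the worst-case number of runs. The reshaping method of \cite{HTFS23} carries over to this model without any smoothness assumption.

\begin{lemma}\label{lem:reshape}
Let $W$ be a random unitary on the $q$ qubits taking finitely many values, and let $A(t)$ be a known Hamiltonian with $\op{A(t)}=O(1)$. During any time interval of a run, the learner can implement the evolution generated by $\E[W^\dagger H(t)W]+A(t)$ up to diamond error $O(T\tau)$, using time steps of length at most $\tau\le1$.
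\end{lemma}
\begin{proof}
In each step, apply a fresh sample of $W$, wait, and then apply $W^\dagger$ and $\exp(-i\int A)$. The averaged channel and the target channel both equal $\mathrm{id}-i[\int(\E W^\dagger HW+A),\,\cdot\,]$ up to an error quadratic in the step length. Summing over the steps gives the claim.
\end{proof}

The number of runs does not depend on $\tau$. We choose $\tau$ inverse polynomially small, so that the total error of an algorithm is below $0.01$, and we treat reshaping as exact. Taking $W$ to be a uniformly random Pauli string switches $H$ off.

\subsection{Useful facts and lemmas}
\subsubsection{Gaussian width}
The \emph{width} of a seminorm on $\R^d$ is $\E\|g\|$, where $g$ is a standard Gaussian vector. The following is \cite[Theorem 2]{Tal87}, applied to the unit ball of the dual.

\begin{theorem}[Talagrand]\label{thm:talagrand}
There is a universal constant $C_0\ge1$ with the following property. For every seminorm on $\R^d$ of width at most $w$, there are $u_1,u_2,\dots\in\R^d$ such that
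\[
|u_i|\le\frac{C_0w}{\sqrt{\ln(i+1)}}\qquad\text{and}\qquad\|y\|\le\sup_i\langle u_i,y\rangle\quad\text{for all }y\in\R^d.
\]
\end{theorem}

A random vector $\xi$ is \emph{$\sigma$-subgaussian} if $\Pr[|\langle u,\xi\rangle|>t\sigma]\le2e^{-t^2}$ for all unit vectors $u$ and all $t\geq0$. In that case $\xi-\E\xi$ is $O(\sigma)$-subgaussian. A sum of $M$ independent, centred, $\sigma$-subgaussian vectors is $O(\sigma\sqrt M)$-subgaussian \cite[Section 2.6]{Ver18}.

\begin{corollary}\label{cor:tail}
If $\xi$ is $\sigma$-subgaussian, $\|\cdot\|$ has width at most $w$, and $L\ge4$, then $\Pr[\|\xi\|>C_0\sigma w\sqrt L]\le4\cdot2^{-L}$.
\end{corollary}
\begin{proof}
A union bound over the vectors $u_i$ bounds this probability by $2\sum_{i\ge1}(i+1)^{-L}$.
\end{proof}

\begin{lemma}\label{lem:width}
Let $G_1,\dots,G_M$ be matrices with $D$ columns, where $MD\geq2$. Suppose that each has the form $\sum_ig_iB_i$ with $\sum_i\op{B_i}^2\le\sigma^2$. Then $\E\max_j\op{G_j}\le2\sigma\sqrt{\lceil\log(MD)\rceil}$.
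\end{lemma}
\begin{proof}
All mixed moments of $g$ are nonnegative. Expanding the trace therefore gives
\[
\E\Tr[(G_j^\dagger G_j)^l]\le D\,\E\Big(\sum_ig_i\op{B_i}\Big)^{2l}\le D(2l\sigma^2)^l.
\]
Sum over $j$, take $2l$-th roots, and choose $l=\lceil\log(MD)\rceil$.
\end{proof}

\subsubsection{Extrapolation and interpolation}
\begin{lemma}\label{lem:extrap}
For every integer $L\ge1$ there are $\lambda_0,\dots,\lambda_L\in[0,1]$ and real numbers $c_i$ with $\sum_i|c_i|=O(L^3)$ such that every entire function $f$ satisfies
\[
\Big|f'(0)-\sum_ic_if(\lambda_i)\Big|=O(L^32^{-L})\max_{|\lambda|\le2}|f(\lambda)|.
\]
\end{lemma}
\begin{proof}
Take the Chebyshev nodes of $[0,1]$, and choose the $c_i$ so that the formula is exact for polynomials of degree at most $L$. These nodes have Lebesgue constant $O(\log 2L)$, so Markov's inequality for polynomials gives $\sum|c_i|=O(L^2\log 2L)$. By Cauchy's estimate, $f$ differs from its degree-$L$ Taylor polynomial by at most $2^{-L}\max_{|\lambda|\le2}|f|$ on $[0,1]$.
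\end{proof}

\begin{lemma}\label{lem:interp}
Let $H\in\mathscr C_k(n,s,1)$, let $N\ge k+1$, and let $\|\cdot\|\le\op{\cdot}$ be a seminorm. Suppose that $A_0=0,A_1,\dots,A_N$ are traceless Hamiltonians with $\|A_j-F_H(t_j)\|\le\eta$. Then one can compute a drive $\widehat H$, with values in the real span of the $A_j$, such that
\[
F_{\widehat H}(t_j)=A_j,\qquad\|F_{\widehat H}(t)-F_H(t)\|=O(\eta+N^{-k-1}),\qquad\|\widehat H(t)\|=O(1+N\eta).
\]
\end{lemma}
\begin{proof}
On each grid cell, let $F_{\widehat H}$ be the Lagrange interpolant of the $A_j$ at $k+2$ consecutive grid points that include both ends of the cell. On the range of these points, $F_H$ is within $O(N^{-k-1})$ of a Taylor polynomial of degree $k$. Interpolation reproduces this polynomial and has Lebesgue constant $O(1)$, which gives the first estimate. The derivative of the interpolant is bounded by $O(N)$ times the largest difference of two interpolated values, and that difference is $O(1/N+\eta)$.
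\end{proof}

\section{Upper bound for learning}
We assume $m\ge3n$. Until Section~\ref{sec:long} we also take $T=1$.

\subsection{Learning the effective support}
A coefficient may be large and still integrate to zero over a run. We therefore apply the isolation technique of \cite{ACE25}, which goes back to \cite{VV86}, on a random set of times.

\begin{lemma}\label{lem:support}
For $H\in\mathscr C_0(n,s,1)$, there is an algorithm that makes $\wO(s^2/\eps)$ runs and outputs a set $\cP$ of $\wO(s)$ non-identity Pauli strings. With probability at least $0.97$, it satisfies $\op{F_H(t)-F_H^{\cP}(t)}\le\eps$ for all $t$.
\end{lemma}
\begin{proof}
\textbf{The algorithm.} Let $\gamma=\eps/s$, let $N$ be the least power of two with $N\ge2/\gamma$, and let $l=1+\log N$. Repeat the following trial $O(sl\log2s)$ times, and collect the non-identity outcomes in $\cP$.
\begin{enumerate}
\item Draw uniformly random Pauli strings $Q_1,\dots,Q_e$, where $e=\lceil\log s\rceil+1$.
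\item Choose a uniformly random level, and let $J$ be the union of a uniformly random subset of its intervals. Draw $r$ uniformly from $\{1,\dots,r_0\}$, where $r_0=\lceil16l/\gamma\rceil$.
\item Prepare $n$ EPR pairs between the system and $n$ ancillas, and make $r$ runs. Outside $J$, switch $H$ off. Inside $J$, apply Lemma~\ref{lem:reshape} with $W$ equal to the product of a uniformly random subset of the $Q_i$. Then measure in the Bell basis.
\end{enumerate}

\textbf{Correctness.} It suffices to find every $P$ with $\sup_t|\int_0^th_P|\ge\gamma$. Fix such a $P$. The reshaping keeps exactly the terms that commute with all $Q_i$. The string $P$ survives with probability $2^{-e}$. Conditioned on this, each other string in the support survives with probability $2^{-e}\le1/(2s)$. Thus $P$ is the only survivor with probability at least $1/(8s)$.

Since $|h_P|\le1$, some grid point has $|\int_0^{t_j}h_P|\ge\gamma/2$. Hence the integral of $h_P$ over some dyadic interval has modulus at least $\gamma/(2l)$. Including or omitting this interval changes $\phi=\int_Jh_P$ by that amount. With probability at least $1/(2l)$, we therefore have $\gamma/(4l)\le|\phi|\le1$. When both events occur, the runs implement $e^{-ir\phi P}$, and the outcome is $P$ with probability
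\[
\E_r\sin^2(r\phi)\ge\frac12-\frac1{2r_0|\sin\phi|}\ge\frac14 .
\]
Each trial thus finds $P$ with probability $\Omega(1/(sl))$. A union bound over $P$ completes the argument.

\textbf{Complexity analysis.} There are $\wO(s)$ trials, and each makes at most $r_0=\wO(s/\eps)$ runs.
\end{proof}

\subsection{Compressing the Choi state}
Fix a set $\cP$ of $p\ge1$ non-identity Pauli strings. Let $\ket I$ be the state of $n$ EPR pairs, and let $\ket P=(P\otimes\Id)\ket I$. Let $\mathcal V$ be the span of $\ket I$ and the $\ket P$ with $P\in\cP$, and let $\Pi_{\mathcal V}$ be its projector. For a traceless Hamiltonian $A=\sum a_PP$, define
\[
\Psi(A)=\Pi_{\mathcal V}(A\otimes\Id)\Pi_{\mathcal V},\qquad\|A\|_{\cP}=\op{\Psi(A)},\qquad v(A)=(a_P)_{P\in\cP}.
\]
Since $\Psi(A)\ket I=\sum_{P\in\cP}a_P\ket P$, we have $|v(A)|\le\|A\|_{\cP}\le\op A$.

Let $\Sigma=2\ket I\bra I-\Id$, and put $\Psi_{1}(A)=\Psi(A)$ and $\Psi_{-1}(A)=\Sigma\Psi(A)\Sigma$. For $\omega=\pm1$ we can write $\Psi_\omega=\Psi^{\rm ev}+\omega\Psi^{\rm odd}$, where $\Psi^{\rm odd}(A)=\sum_{P\in\cP}a_P(\ket P\bra I+\ket I\bra P)$. Then
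\begin{equation}\label{eq:evenodd}
\Psi^{\rm ev}(A)\ket I=0,\qquad\op{\Psi^{\rm ev}(A)}\le\|A\|_{\cP},\qquad\op{\Psi^{\rm odd}(A)}=|v(A)|.
\end{equation}
A state in $\mathcal V$ can be stored in a \emph{register} of $\ell=\lceil\log(p+1)\rceil\le2n$ qubits.

\begin{lemma}\label{lem:measure}
There is a measurement of a register, with outcome $z\in\{\pm1\}^{\cP}$, such that for every unit vector $\psi\in\mathcal V$ the outcome is $O(1)$-subgaussian and $\E z_P=\bra\psi O_P\ket\psi$. Here $O_P=i\ket I\bra P-i\ket P\bra I$.
\end{lemma}
\begin{proof}
Store $\ket I$ as $\ket{0^\ell}$ and $\ket P$ as a basis state $\ket{e_P}$. Multiply each $\ket{e_P}$ by $i\chi_P$, where the $\chi_P$ are independent uniform signs. Measure in the Hadamard basis with outcome $y$, and put $z_P=\chi_P(-1)^{y\cdot e_P}$. The density of $z$ with respect to the uniform distribution is $|\psi_I+i\sum_Pz_P\psi_P|^2$, which gives the stated mean. By the fourth-moment bound for sums of random signs, this density has $L^2$ norm at most $\sqrt3$. The Cauchy--Schwarz and Hoeffding inequalities then give $\Pr[|\langle u,z\rangle|>t]\le\sqrt6e^{-t^2/4}$ for every unit vector $u$.
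\end{proof}

\subsection{Halving the error}
\begin{lemma}\label{lem:halve}
Let $H\in\mathscr C_0(n,s,1)$, let $\zeta,\delta\in(0,1]$, and let $N$ be a power of two. Let $\widehat H$ be a known drive supported on $\cP$, and put $E=F_H-F_{\widehat H}$. Suppose that, for all $t$ and all points $t_j$ of the $N$-grid,
\begin{equation}\label{eq:hyp}
\|\widehat H(t)\|_{\cP}=O(1),\qquad\|E(t)\|_{\cP}=O(\zeta+\eps),\qquad|v(E(t_j))|=O(\zeta).
\end{equation}
Then, using
\[
p\Big(\frac{\sqrt{1+N/m}}{\zeta}+\frac{\eps}{\zeta^2}\Big)\cdot\operatorname{polylog}\frac{2pN}{\zeta\delta}
\]
runs, one can find Hamiltonians $A_0=0,A_1,\dots,A_N$ supported on $\cP$ such that, with probability at least $1-\delta$, for all $j$,
\[
\|F_H^{\cP}(t_j)-A_j\|_{\cP}\le\zeta\qquad\text{and}\qquad\op{F_H^{\cP}(t_j)-A_j}\le\zeta\sqrt{\min\{n,p\}}.
\]
\end{lemma}
\begin{proof}
\textbf{The algorithm.} Pair $n$ ancillas with the system. The others form $\kappa=\lfloor(m-n)/\ell\rfloor\ge m/(3\ell)$ registers. For a sufficiently large constant $C$, set
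\[
L=\Big\lceil C\log\frac{2pN}{\zeta\delta}\Big\rceil,\qquad B=\lceil N/\kappa\rceil,\qquad\theta=\min\{1,\eps+\zeta L\sqrt B\},\qquad r=\lceil1/\theta\rceil.
\]
Take $\lambda_i$ and $c_i$ from Lemma~\ref{lem:extrap}, and let $c=\sum|c_i|$. Treat each level separately. Group its intervals into at most $\kappa$ \emph{windows}, each made of at most $B$ consecutive intervals, and assign a register to each window. Repeat the following experiment $M=\Theta(L^{10}p\theta^2/\zeta^2)$ times.
\begin{enumerate}
\item Draw an independent uniform sign $\omega_J$ for each interval $J$ of the level, and draw an index $i$ with probability $|c_i|/c$. Initialise every register to $\ket I$.
\item Make $r$ runs. When a window begins, move the state of its register into $\mathcal V$. During each interval $J$ of the window, evolve under $\lambda_iG(t)$, where $G(t)=\Psi_{\omega_J}(H(t)-\widehat H(t))$. When the window ends, move the state back.
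\item Measure every register as in Lemma~\ref{lem:measure}. If its outcome is $z$, record $y_J=\omega_J\operatorname{sgn}(c_i)\,c\,z/(2r)$ for each $J$ in its window.
\end{enumerate}
Step 2 uses Lemma~\ref{lem:reshape}. With probability $1-\lambda_i$, we take $W$ to be a uniformly random Pauli string. Otherwise we take $W=\Sigma^{(1-\omega_J)/2}(2\Pi_{\mathcal V}-\Id)^e$ for a uniform bit $e$. The average of $W^\dagger H(t)W$ preserves $\mathcal V$ and equals $\lambda_i\Psi_{\omega_J}(H(t))$ there. The term involving $\widehat H$ is known.

Let $\bar y_J$ be the average of the $M$ values of $y_J$. Output $A_j=F_{\widehat H}(t_j)+\sum_J\sum_{P\in\cP}(\bar y_J)_PP$, where $J$ ranges over the dyadic partition of $[0,t_j]$.

\textbf{Correctness.} Put $v_J=v(\int_J(H-\widehat H))$, so that $|v_J|=O(\zeta)$. Fix a window. By Lemma~\ref{lem:width}, the seminorm
\[
\omega\longmapsto\max_{J'}\Big|\sum_{J\le J'}\omega_Jv_J\Big|,
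\]
where the intervals of the window are ordered in time, has width $O(\zeta\sqrt{BL})$. By Corollary~\ref{cor:tail}, its value at the random signs is $O(\zeta L\sqrt B)$ except with probability $4\cdot2^{-L}$. Call such signs \emph{good}.

Fix good signs. The integral of $G$ from the start of the window to any time $t$ in it has three parts. The even part over the completed intervals telescopes, and has norm $O(\zeta+\eps)$ by \eqref{eq:evenodd} and \eqref{eq:hyp}. The odd part over these intervals has norm $O(\zeta L\sqrt B)$. The unfinished interval contributes $O(\zeta+\eps)$. Since also $\int\op G=O(1)$, the integral has norm $O(\theta)$.

For complex $\lambda$, let $U_\lambda$ be the propagator of $\lambda G$ over the window. Evaluating the innermost integral of each Dyson term first, we get
\begin{equation}\label{eq:dyson}
\op{U_\lambda-\Id}\le O(\theta)\,|\lambda|\exp\Big(|\lambda|\int\op G\Big)=O(\theta)\qquad(|\lambda|\le2).
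\end{equation}
As $r\theta\le2$, the entire functions $f_P(\lambda)=\bra I(U_{\bar\lambda}^r)^\dagger O_PU_\lambda^r\ket I$ are $O(1)$ on this disc. By \eqref{eq:evenodd}, we have $f_P'(0)=2r\sum_{J'}\omega_{J'}(v_{J'})_P$. Lemmas~\ref{lem:measure} and~\ref{lem:extrap} give
\[
\E[(y_J)_P\mid\omega]=\frac{\omega_J}{2r}\sum_ic_if_P(\lambda_i)=\omega_J\sum_{J'}\omega_{J'}(v_{J'})_P+O(L^32^{-L}).
\]
For signs that are not good, the same formula holds with error $O(L^3+N)$. Averaging over $\omega$, each coordinate of $\E y_J-v_J$ is $O((L^3+N)2^{-L})\le\zeta/(2pN)$ in modulus.

The coefficient vector of $A_j-F_H^{\cP}(t_j)$ is $\sum_J(\bar y_J-v_J)$. Its mean has $\ell_1$ norm at most $\zeta/2$, so it contributes at most $\zeta/2$ to either norm. Each $y_J$ is $O(L^3\theta)$-subgaussian, and different repetitions and levels are independent. The centred vector is therefore $O(L^4\theta/\sqrt M)$-subgaussian. As functions of the coefficients, $\|\cdot\|_{\cP}$ has width $O(\sqrt{pL})$, and $\op\cdot$ has width at most $\min\{2\sqrt{pn},p\}$, by Lemma~\ref{lem:width} and the triangle inequality. Corollary~\ref{cor:tail}, the choice of $M$ and a union bound over $j$ give both conclusions.

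\textbf{Complexity analysis.} The number of runs is $(1+\log N)Mr=O(L^{11}p\theta/\zeta^2)$, and $B\le1+3\ell N/m$.
\end{proof}

\subsection{Putting everything together}
\begin{theorem}\label{thm:upper}
With $m\ge3n$ ancilla qubits, every $H\in\mathscr C_k(n,s,1)$ can be learned to error $\eps$ in $d_1$, with probability at least $0.9$, using
\[
\wO\Big(\frac{s^2}{\eps}+\frac s\eps\sqrt{\frac{\nu}{m\,\eps^{1/(k+1)}}}\Big)
\]
runs. If a set of $s$ Pauli strings containing the support is known, $s^2$ can be replaced by $s\nu$.
\end{theorem}
\begin{proof}
\textbf{The algorithm.} Let $\cP$ be the known set, or else the output of Lemma~\ref{lem:support}. If it is empty, output zero. Put $p=|\cP|=\wO(s)$ and $\mu=\min\{n,p\}=\wO(\nu)$. For $\zeta=2,1,\frac12,\dots$, let $N_\zeta$ be the least power of two that is at least $2(k+1)\max\{\zeta,\eps\}^{-1/(k+1)}$. We maintain estimates on the $N_\zeta$-grid that satisfy
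\begin{equation}\label{eq:inv}
\|F_H^{\cP}(t_j)-A_j\|_{\cP}\le\zeta .
\end{equation}
For $\zeta=2$, take $A_j=0$. To pass from $\zeta$ to $\zeta/2$, interpolate by Lemma~\ref{lem:interp}, and apply Lemma~\ref{lem:halve} to the resulting $\widehat H$ with parameters $\zeta/2$ and $N_{\zeta/2}$. Stop when $\zeta\le\eps/\sqrt\mu$, and output the interpolant of the last estimates. Choose $\delta$ so that the $O(\log(s/\eps))$ stages have total failure probability at most $0.03$.

\textbf{Correctness.} By \eqref{eq:inv}, we have $\|F_H(t_j)-A_j\|_{\cP}\le\zeta+\eps$. Moreover, $N_\zeta(\zeta+\eps)=O(1)$ and $N_\zeta^{-k-1}\le\zeta+\eps$. Lemma~\ref{lem:interp} thus gives the first two conditions in \eqref{eq:hyp}, with constants independent of the stage. If $\zeta>\eps$, the third follows from the second. If $\zeta\le\eps$, the grid does not change, and the third follows from \eqref{eq:inv} because $v(F_H(t_j))=v(F_H^{\cP}(t_j))$. So \eqref{eq:inv} is maintained.

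The last stage also gives $\op{F_H(t_j)-A_j}\le2\eps$. By Lemma~\ref{lem:interp} for the operator norm, the output satisfies $\op{\widehat H(t)}=O(1)$ and $\op{F_H(t)-F_{\widehat H}(t)}=O(\eps)$. Lemma~\ref{lem:distance} yields $d_1(H,\widehat H)=O(\eps)$, and we rescale $\eps$.

\textbf{Complexity analysis.} Every stage has $\zeta\ge\eps/(2\sqrt\mu)$ and $N_\zeta=O(\eps^{-1/(k+1)})$. It therefore costs $\wO(p\sqrt\mu\sqrt{1+N_\zeta/m}/\eps+p\mu/\eps)$ runs. Finding the support adds $\wO(s^2/\eps)$.
\end{proof}

\begin{remark}
The number of gates and the classical running time are polynomial in $n$, $s$ and $1/\eps$. Indeed, each control is built from Clifford operations and unitaries that act nontrivially on only $O(p)$ basis states.
\end{remark}

\begin{remark}
Each register interacts with the drive only during its own window. If the drive could be started and stopped at arbitrary times, paying only for the time in between, one could take $B=1$ and treat the windows one after another. This would give evolution time $\wO(s^2/\eps)$ with $3n$ ancillas. Memory is needed because a triggered signal has to be replayed from its beginning.
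\end{remark}

\subsection{Long single-qubit signals}\label{sec:long}
\begin{theorem}\label{thm:long}
Let $T\ge1$ and $m\ge3$. A drive $h(t)Z$ with $|h|\le1$ can be learned to error $\eps$ in $d_T$, with probability at least $0.9$, using $\wO(\min\{\eps^{-2},\ \eps^{-1}+\eps^{-3/2}\sqrt{T/m}\})$ runs.
\end{theorem}
\begin{proof}
The propagator is $e^{-iF_H(t)}$, so $d_T(H,\widehat H)\le\sup_t\op{F_H(t)-F_{\widehat H}(t)}$ for drives of this form. Let $N_\zeta$ be the least power of two with $N_\zeta\ge T/\zeta$. From estimates with error $\zeta$ on the $N_\zeta$-grid, linear interpolation gives uniform error $O(\zeta)$ and $\op{\widehat H(t)}=O(1)$.

We first obtain such estimates with $\wO(\zeta^{-2})$ runs, for any $\zeta\le1/2$. For a dyadic interval $J$, let $\phi_J=\int_Jh$. Prepare $\ket+$ at the start of $J$ and measure $X$ or $Y$ at its end. The means are $\cos2\phi_J$ and $\sin2\phi_J$, and one run serves a whole level. This determines all $\phi_J$ modulo $\pi$ to within $\zeta/(1+\log N_\zeta)\le1/4$. For the shortest intervals, $|\phi_J|\le1/2$ fixes the representative. For any other interval, it is fixed by the sum of the estimates for the two halves. Summing over dyadic partitions gives the estimates, and proves the bound $\wO(\eps^{-2})$.

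For the other bound, let $L$ be a large constant multiple of $\lceil\log(T/\eps)\rceil$, and let $\zeta_0=\min\{1,m/T\}/L^2$. If $\zeta_0\le\eps$, the bound already follows from the first one. Otherwise, obtain error $\zeta_0$ as above, at cost $\wO(1+\eps^{-3/2}\sqrt{T/m})$. Then halve $\zeta$ until $\zeta\le\eps$, using the algorithm of Lemma~\ref{lem:halve} with $\cP=\{Z\}$ and this value of $L$.

The proof of that lemma used $T=1$ only through $\int\op G=O(1)$, in two places. The first was to bound the partial integrals of $G$ by $O(\theta)$ when $\theta=1$. Here this is automatic, because $\zeta\le\zeta_0$ implies $\zeta L\sqrt B=O(1)$. The second was \eqref{eq:dyson}. Here the operators $G(t)$ commute, so $U_\lambda=\exp(-i\lambda\int G)$ and again $\op{U_\lambda-\Id}=O(\theta)$. Each stage costs $\wO(\eps^{-1}\sqrt{1+T/(\eps m)})$ runs.
\end{proof}

\section{Lower bounds for learning}
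\subsection{Information revealed by a nearly known isometry}
\begin{lemma}\label{lem:entropy}
Let $(\pi_x,\rho_x)$ be a finite ensemble of states, and let $V$ and $V_x$ be isometries between finite-dimensional spaces. Suppose that $V_x=V+\sum_lE_{l,x}$, where $\op{E_{l,x}}\le\delta_l$ for all $x$ and the span of $\{E_{l,x}\}_x$ has dimension at most $D_l\geq1$. Then replacing each $\rho_x$ by $V_x\rho_xV_x^\dagger$ increases the Holevo information of the ensemble by at most
\[
O\Big(\sum_l\delta_l\log(2D_l)\Big).
\]
\end{lemma}
\begin{proof}
Let $\sigma=\sum\pi_x\rho_x$ and $\tau=\sum\pi_xV_x\rho_xV_x^\dagger$. Isometries preserve entropy, so the increase is $S(\tau)-S(\sigma)$. Define powers of $\sigma$ and $\tau$ to be zero on their kernels. For a family $E=(E_x)$, consider the entire function
\[
f_E(z)=\sum_x\pi_x\Tr[\rho_xV_x^\dagger\tau^zE_x\sigma^{-z}].
\]
It is linear in $E$. For $E_x=V_x$, its derivative at zero is $\Tr[\tau\ln\tau]-\Tr[\sigma\ln\sigma]$. On the imaginary axis, $|f_E|\le\max_x\op{E_x}$.

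We claim that $|f_E|\le1$ on the strip $|\operatorname{Re}z|\le1/2$ whenever $E_x=a_xB$ with $|a_x|\le1$ and $\op B\le1$. Let $M=\sum\pi_xa_x\rho_xV_x^\dagger$. Then
\[
\begin{pmatrix}\sigma&M\\M^\dagger&\tau\end{pmatrix}=\sum_x\pi_x\begin{pmatrix}\rho_x&a_x\rho_xV_x^\dagger\\\bar a_xV_x\rho_x&V_x\rho_xV_x^\dagger\end{pmatrix}\succeq0,
\]
so $M=\sigma^{1/2}K\tau^{1/2}$ for a contraction $K$. Hence $f_E(z)=\Tr[\sigma^{1/2-z}K\tau^{1/2+z}B]$. The claim follows from H\"older's inequality with exponents $1/(\frac12\mp\operatorname{Re}z)$.

By Auerbach's lemma, the span of $\{E_{l,x}\}_x$ has a basis of operators of norm one in which all coordinates of every $E_{l,x}$ have modulus at most $\delta_l$. The claim gives $|f_{E_l}|\le D_l\delta_l$ on the strip. The three-lines theorem, applied to each half of the strip, improves this to $|f_{E_l}(z)|\le\delta_lD_l^{2|\operatorname{Re}z|}$. Cauchy's estimate on the circle of radius $1/(2+2\ln D_l)$ now yields
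\[
|f_{E_l}'(0)|\le2e\,\delta_l(1+\ln D_l).
\]
It remains to treat the constant family $V$. The claim gives $|f_V|\le1$ on the disc of radius $1/2$, and $|1-f_V(0)|\le\sum_l\delta_l$. By the Schwarz--Pick lemma, $|f_V'(0)|\le2(1-|f_V(0)|^2)\le4\sum_l\delta_l$. Adding these bounds proves the lemma.
\end{proof}

\subsection{The hard instances}
\begin{lemma}\label{lem:paulis}
There are distinct non-identity Pauli strings $P_1,\dots,P_p$ with $s/5\le p\le s$, and an integer $b$ with $\Omega(\nu/\log2s)\le b\le\nu$, such that $A(u)=\sum_iu_iP_i$ has the following properties.
\begin{enumerate}
\item For all $u\in\R^p$, we have $\op{A(u)}\ge\sqrt{b/p}\,\sum_i|u_i|$.
\item For some $\alpha=\Theta(\sqrt{pb})$, the set $\mathcal X=\{u\in\{\pm1\}^p:\op{A(u)}\le\alpha\}$ has at least $0.9\cdot2^p$ elements.
\end{enumerate}
\end{lemma}
\begin{proof}
For $s\le2$, take $Z$ on the first qubit and $b=1$. Otherwise let $l_0=\lceil\log_4(s+1)\rceil\le n$ and $b=\min\{\lfloor s/3\rfloor,\lfloor n/l_0\rfloor\}$. Let $l$ be the largest integer with $b(4^l-1)\le s$, so that $1\le l\le l_0$. Take $b$ disjoint blocks of $l$ qubits, and all non-identity strings within each block. Their number is $p=b(4^l-1)\ge s/5$.

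Write $A(u)=\sum_jA_j$ according to the blocks. The spectral diameter of $A(u)$ is the sum of those of the $A_j$. The diameter of $A_j$ is at least twice the standard deviation of its eigenvalues, and that standard deviation is the Euclidean norm of its coefficients. Thus $\op{A(u)}$ is at least the sum of these norms, and Cauchy--Schwarz gives the first property.

A standard Gaussian combination of all Pauli strings on $l$ qubits is a GUE matrix of dimension $2^l$ with entry variance $2^l$. Its expected norm is $O(2^l)$. By Jensen's inequality, the same bound holds after dropping the identity and replacing the Gaussians by signs. Hence $\E_u\op{A(u)}=O(b2^l)=O(\sqrt{pb})$, and Markov's inequality gives the second property.
\end{proof}

Fix $a\in(0,1]$ and a partition of $[0,T]$ into $N$ consecutive \emph{bins}. For each bin $j$, fix a function $\varphi_j\ge0$ supported in it, with $\int\varphi_j=1$. Put $d=Np$. For $y=(y_1,\dots,y_N)\in(\R^p)^N=\R^d$, let
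\begin{equation}\label{eq:family}
H_y(t)=a\sum_{j=1}^N\varphi_j(t)A(y_j).
\end{equation}
The unknown drive is $H_{\mathsf X}$, where $\mathsf X$ is uniform on $\mathcal X^N$. Let $\mathcal K$ be the convex hull of $\mathcal X^N$. It contains $0$, since $\mathcal X$ is symmetric.

\subsection{Information revealed by one run}
Fix the record before some run, and a reference point $\hat x\in\mathcal K$. List all times at which any branch of the learner acts during this run, dilate its instruments, and replace its decisions by controlled unitaries. The run then consists of an isometric embedding $\iota$ of the $q$ qubits into a larger space, followed by the evolution interleaved with fixed unitaries at fixed times. The new record and the new state of the qubits are obtained from the output by a channel independent of the drive.

Let $W(t)$ be the total unitary up to time $t$ under $H_{\hat x}$. Let $U_j(y)$ be the propagator of $W(t)^\dagger H_y(t)W(t)$ over bin $j$, and put
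\[
V^{(j)}(y)=U_j(y)\cdots U_1(y)\,\iota .
\]
Under $H_x$, the run applies $W(T)V^{(N)}(x-\hat x)$. The factor $W(T)$ does not depend on $x$, so we omit it. Let $U_{j,l}$ and $V^{(j)}_l$ be the homogeneous parts of degree $l$ in $y$. The values of $V^{(j)}_l$ span a space of dimension at most $d^l$. For $x\in\mathcal K$, the Dyson series gives
\begin{equation}\label{eq:bin}
\op{U_{j,l}(x-\hat x)}\le\beta^l/l!,\qquad\text{where }\beta=2a\alpha .
\end{equation}
The next lemma turns cancellation among the linear terms into a bound on the whole product.

\begin{lemma}\label{lem:product}
Let $M_j=\Id+B_j+R_j$, $1\le j\le N$, be matrices with $\op{R_j}\le\delta^2/N$. Suppose that $\op{\sum_{j\in J}B_j}\le\delta\sqrt{|J|/N}$ for every interval $J$ of indices. If $\delta(1+2\lceil\log N\rceil)\le1$, then the ordered product $M_J$ over any such interval satisfies $\op{M_J-\Id}\le2\delta\sqrt{|J|/N}$.
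\end{lemma}
\begin{proof}
Let $e_J=\op{M_J-\Id-\sum_{j\in J}B_j}$. We show by induction on $l\le\lceil\log N\rceil$ that $e_J\le(1+2l)\delta^2|J|/N$ whenever $|J|\le2^l$. By the assumption on $\delta$, this implies the stated bound for $J$. The case $l=0$ is the assumption on $R_j$. If $2^{l-1}<|J|\le2^l$, split $J$ into intervals $J_1,J_2$ of size at most $2^{l-1}$. Then
\[
e_J\le e_{J_1}+e_{J_2}+\op{M_{J_1}-\Id}\op{M_{J_2}-\Id}\le\frac{\delta^2}{N}\Big((2l-1)|J|+4\sqrt{|J_1||J_2|}\Big)\le\frac{(2l+1)\delta^2|J|}{N}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:onerun}
Let $L\ge\log(2d/a)$. There are a constant $c>0$ and a number $w=O(aL\sqrt{dq})$ such that the following holds. For every record and every $\hat x\in\mathcal K$, there is a seminorm $\|\cdot\|_\star$ on $\R^d$ of width at most $w$ with this property: if $w\le\Delta\le c/L$, then the run increases by $O(\Delta L)$ the Holevo information of any ensemble of $q$-qubit states whose labels $x\in\mathcal X^N$ all satisfy $\|x-\hat x\|_\star\le\Delta$.
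\end{lemma}
\begin{proof}
Choose an integer $D=O(L)$ with $N(D+1)2^{-D}\le a/d$. Let $\Pi$ project onto the span of the ranges of all $V_l^{(j)}(y)$ with $0\le j\le N$, $0\le l\le D$ and $y\in\R^d$. Its rank is at most $(N+1)(d+1)^D2^q$, however large the dilation is. Define
\[
\|y\|_\star=\max_J\sqrt{N/|J|}\;\Big\|\sum_{j\in J}\Pi U_{j,1}(y)\Pi\Big\|_{\mathrm{op}},
\]
where $J$ ranges over the at most $N^2$ intervals of bins. The sum for $J$ involves $p|J|$ coordinates of $y$, each multiplied by an operator of norm at most $a$. By Lemma~\ref{lem:width}, the width is $O(a\sqrt{d(q+DL)})$. Also $\beta\sqrt N=O(a\sqrt{dn})$. We take $w=O(aL\sqrt{dq})$ to be at least both of these bounds and at least $a$.

Let $y=x-\hat x$ with $\|y\|_\star\le\Delta$, and let $z$ be complex with $|z|\le2$. On the range of $\Pi$, consider $M_j=\Pi U_j(zy)\Pi$ and its linear part $B_j=z\Pi U_{j,1}(y)\Pi$. For small $c$ we have $\beta\le\Delta\le1/4$. By \eqref{eq:bin}, the terms of higher degree in $M_j$ have total norm at most $4\beta^2\le(2\Delta)^2/N$. Lemma~\ref{lem:product} with $\delta=2\Delta$ gives
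\[
\op{M_j\cdots M_1\iota-\iota}\le4\Delta\qquad\text{for all }j .
\]
By induction on $j$, the power series in $z$ of $M_j\cdots M_1\iota$ and $V^{(j)}(zy)$ agree up to degree $D$, because $\Pi$ fixes those coefficients of the latter. Cauchy's estimate therefore gives
\begin{equation}\label{eq:coeff}
\op{V_l^{(j)}(y)}\le4\Delta\,2^{-l}\le2^{-l}\qquad(1\le l\le D).
\end{equation}

To bound the remaining terms, let $V_{\le D}^{(j)}=\sum_{l\le D}V_l^{(j)}(y)$. By \eqref{eq:bin} and \eqref{eq:coeff},
\[
\op{U_j(y)V_{\le D}^{(j-1)}-V_{\le D}^{(j)}}\le\sum_{l=0}^D2^{-l}\sum_{l'>D-l}2^{-l'}=(D+1)2^{-D}.
\]
The $U_j(y)$ are unitary, so these errors at most add up. Hence $\op{V^{(N)}(y)-V_{\le D}^{(N)}}\le a/d\le\Delta/d$. As $x$ varies, this remainder takes at most $2^d$ values. Lemma~\ref{lem:entropy} now bounds the increase by
\[
O\Big(\sum_{l=1}^D\Delta2^{-l}\log(2d^l)+\frac\Delta d\log(2^{d+1})\Big)=O(\Delta L).\qedhere
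\]
\end{proof}

\subsection{Adaptive learners}
\begin{theorem}\label{thm:info}
Let $\mathsf Y$ be the final record of a learner with $q$ qubits that makes $R\ge1$ runs of $H_{\mathsf X}$.
\begin{enumerate}
\item If $Na\alpha\le1$, then $\MI(\mathsf X:\mathsf Y)=O(RNa\alpha\log2d)$.
\item Let $L\ge\log(2dR/a)$. If $aL^{5/2}\sqrt{dq}$ is below a sufficiently small constant, then
\[
\MI(\mathsf X:\mathsf Y)\le\frac d{10}+1+O\big(RaL^{5/2}\sqrt{dq}\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathsf Y_r$ and $\mathsf Q_r$ be the record and the qubits after run $r$. Initially they are independent of $\mathsf X$.

For the first part, take $\hat x=0$. By \eqref{eq:bin}, we have $\op{V_l^{(N)}(x)}\le(N\beta)^l/l!$. Apply Lemma~\ref{lem:entropy} to the ensemble of states of $\mathsf Q_{r-1}$, conditioned on each value of $\mathsf Y_{r-1}$. By data processing, $\MI(\mathsf X:\mathsf Y_r\mathsf Q_r)$ grows by $O(N\beta\log2d)$ per run.

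For the second part, take $w$ from Lemma~\ref{lem:onerun}. Put $\lambda=C\sqrt L$ for a large constant $C$, and $\Delta=C_0\lambda w$. The hypothesis ensures that $w\le\Delta\le c/L$. We add hints to the process. They are used only in the analysis, and the learner does not see them.

\textbf{The hints.} We maintain a reference point $\hat x\in\mathcal K$, initially $0$. Before a run, the record and $\hat x$ determine the seminorm of Lemma~\ref{lem:onerun}. Fix vectors $u_i$ for it as in Theorem~\ref{thm:talagrand}. If $\|\mathsf X-\hat x\|_\star\le\Delta$, the run proceeds. Otherwise we announce the least $i$ with $\langle u_i,\mathsf X-\hat x\rangle>\Delta$, and replace $\hat x$ by the Euclidean projection of $\hat x+\Delta u_i/|u_i|^2$ onto $\mathcal K$. We then recompute the seminorm and the $u_i$, and test again. Let $\mathsf G_r$ be the list of indices announced immediately before run $r$. The point $\hat x$ is always determined by the record and the hints so far.

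\textbf{The hints are short.} Projecting onto $\mathcal K$ does not increase the distance to $\mathsf X\in\mathcal K$. A hint $i$ therefore decreases $|\mathsf X-\hat x|^2$ by at least
\[
\frac{2\Delta\langle u_i,\mathsf X-\hat x\rangle-\Delta^2}{|u_i|^2}\ge\frac{\Delta^2}{|u_i|^2}\ge\lambda^2\ln(i+1).
\]
Initially $|\mathsf X-\hat x|^2=d$. So in every execution there are finitely many hints, and they satisfy $\sum\ln(i+1)\le d/\lambda^2$. Encode each hint by a continuation bit, the number of its run, and a self-delimiting code for $i$. This takes $O(L\ln(i+1))$ bits. With one final stop bit, we obtain a prefix-free code for $(\mathsf G_1,\dots,\mathsf G_R)$. For large $C$, it follows that
\begin{equation}\label{eq:hints}
S(\mathsf G_1,\dots,\mathsf G_R)\le1+O(Ld/\lambda^2)\le1+d/10 .
\end{equation}

\textbf{Adding up the information.} Let $\mathsf Z_r=(\mathsf Y_r,\mathsf G_1,\dots,\mathsf G_r)$, and condition on a value of $(\mathsf Z_{r-1},\mathsf G_r)$. This fixes $\hat x$ and the seminorm for run $r$. Since the list $\mathsf G_r$ has ended, every $x$ of positive conditional probability satisfies $\|x-\hat x\|_\star\le\Delta$. Lemma~\ref{lem:onerun} and data processing give
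\begin{align*}
\MI(\mathsf X:\mathsf Z_r\mathsf Q_r)&\le\MI(\mathsf X:\mathsf Z_{r-1}\mathsf G_r\mathsf Q_{r-1})+O(\Delta L)\\
&\le\MI(\mathsf X:\mathsf Z_{r-1}\mathsf Q_{r-1})+S(\mathsf G_r\mid\mathsf G_1,\dots,\mathsf G_{r-1})+O(\Delta L).
\end{align*}
The second inequality uses the chain rule and the fact that $\mathsf G_r$ is classical. Summing over $r$ and applying \eqref{eq:hints} finishes the proof, since $\Delta L=O(aL^{5/2}\sqrt{dq})$.
\end{proof}

\subsection{Number of runs lower bound}
\begin{theorem}\label{thm:lower}
Let $T\ge1$, $m\ge0$ and $q=n+m$, and let $\eps$ be below a constant depending only on $k$. Suppose that a learner with $m$ ancilla qubits learns every $H\in\mathscr C_k(n,s,T)$ to error $\eps$ in $d_T$, with probability at least $0.9$, using $R$ runs. Then, even if the support is known,
\[
R=\Omega\Big(\frac{s}{\eps\log2s}\Big)\qquad\text{and}\qquad R=\wOm\Big(\frac s\eps\min\Big\{\sqrt{\frac{\nu T}{q\,\eps^{1/(k+1)}}},\ \frac{\nu}{q\eps}\Big\}\Big).
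\]
The hidden factor is polylogarithmic in $s/\eps$.
\end{theorem}
\begin{proof}
\textbf{The instances.} In \eqref{eq:family}, take $a=240\eps/\sqrt{pb}$, so that $a\alpha=\Theta(\eps)$. Fix a smooth $\varphi\ge0$ supported in $(0,1)$ with $\int\varphi=1$, and let $C_k$ bound both $\varphi$ and $|\varphi^{(k)}|$. Set $\tau=(C_ka\alpha)^{1/(k+1)}$ and $\varphi_j(t)=\tau^{-1}\varphi(t/\tau-j+1)$. For small $\eps$, we have $a\le1$, $\tau\le1/10$ and $a\alpha\le1/10$. Take any $N$ with $10\le N\le T/\tau$, and use bins of length $\tau$, extending the last one to time $T$. Then $H_x\in\mathscr C_k(n,s,T)$ for all $x\in\mathcal X^N$.

\textbf{Learning reveals $\Omega(d)$ bits.} Given the output $\widehat H$, choose $\mathsf X'\in\mathcal X^N$ minimising $d_T(H_{\mathsf X'},\widehat H)$. If the learner succeeds, then $d_T(H_{\mathsf X},H_{\mathsf X'})\le2\eps$. Restrict both drives to one bin, starting at a time $t_0$. Their evolutions are then $\mathcal U_{H,t}\,\mathcal U_{H,t_0}^{-1}$, so the restrictions are at time-constrained distance at most $4\eps$. Lemma~\ref{lem:distance} with $\Gamma\le2a\alpha\le1$ gives $a\op{A(\mathsf X_j-\mathsf X_j')}\le24\eps$. By Lemma~\ref{lem:paulis}, $\mathsf X_j$ and $\mathsf X_j'$ differ in at most $p/20$ positions.

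Thus $\mathsf X'$ is within Hamming distance $d/20$ of $\mathsf X$ with probability at least $0.9$. A Hamming ball of this radius has at most $2^{0.29d}$ points, so $S(\mathsf X\mid\mathsf X')\le1+0.29d+0.1d$. Since $S(\mathsf X)\ge d+N\log0.9\ge0.84d$, we obtain
\begin{equation}\label{eq:fano}
\MI(\mathsf X:\mathsf Y)\ge0.45d-1 .
\end{equation}

\textbf{The first bound.} Take $N=10$, and compare \eqref{eq:fano} with the first part of Theorem~\ref{thm:info}.

\textbf{The second bound.} We may assume $R\le s/\eps^2$, since otherwise there is nothing to prove. Let $L$ be a large constant multiple of $\log(s/\eps)$. For a small constant $c'$, set
\[
N_*=\min\Big\{\frac T\tau,\ \frac{c'b}{\eps^2qL^5}\Big\}.
\]
Up to logarithmic factors, the claimed bound is $(s/\eps)\sqrt{bN_*/q}$. If $N_*<10$, it follows from the first bound, because $b\le q$. Otherwise take $N=\lfloor N_*\rfloor$. Then $d\le s/\eps^2$ and $1/a\le s/\eps$, so $L\ge\log(2dR/a)$. Moreover,
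\[
aL^{5/2}\sqrt{dq}=240\,\eps L^{5/2}\sqrt{Nq/b}\le240\sqrt{c'}.
\]
The second part of Theorem~\ref{thm:info} therefore applies. Together with \eqref{eq:fano} and $d\ge10$, it gives
\[
R=\Omega\Big(\frac{\sqrt{d/q}}{aL^{5/2}}\Big)=\Omega\Big(\frac{s}{\eps L^{5/2}}\sqrt{\frac{bN}{q}}\Big).\qedhere
\]
\end{proof}

Suppose that $T=1$. If the first entry of the minimum is at least $1$, it is at most the second entry. If it is below $1$, the term $s/\eps$ dominates. This gives the lower bound in Result~\ref{res:main}. Taking $n=s=1$ and $k=0$ gives the one in Result~\ref{res:long}.

\begin{remark}
The lower bound on total evolution time persists if the learner may abort a run and pay only for the elapsed time. To see this, place all the functions $\varphi_j$ in $[T/2,T]$. Every run that depends on $\mathsf X$ then costs at least $T/2$.
\end{remark}

\section{The time-constrained distance between drives}
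It remains to prove the comparison used in both bounds. It extends to drives the equivalence with the operator norm shown in \cite{ACE25}. Upper bounds of this type, in terms of the integrated Hamiltonian, are known \cite{BFGY22}.

\begin{lemma}\label{lem:distance}
Let $H_1,H_2$ be drives of any duration $T>0$. Put $\Gamma=\int_0^T(\op{H_1}+\op{H_2})$ and $E=F_{H_1}-F_{H_2}$. Then
\[
\frac{\sup_t\op{E(t)}}{2(1+2\Gamma)}\ \le\ d_T(H_1,H_2)\ \le\ e^{2\Gamma}\sup_t\op{E(t)}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal L_j(t)=-i[H_j(t),\,\cdot\,]$ and $\mathcal R(t)=\mathcal U_{H_1,t}\,\mathcal U_{H_2,t}^{-1}-\mathrm{id}$. Then $\sup_t\|\mathcal R(t)\|_\diamond=2d_T(H_1,H_2)$ and $\|\mathcal L_j(t)\|_\diamond\le2\op{H_j(t)}$. Differentiating $\mathcal R$ and integrating again gives
\[
\mathcal R(t)=-i[E(t),\,\cdot\,]+\int_0^t(\mathcal L_1\mathcal R-\mathcal R\mathcal L_2).
\]
For a traceless Hamiltonian $E$, we have $\op E\le\|[E,\,\cdot\,]\|_\diamond\le2\op E$. The first inequality follows by applying the commutator to $\ket u\bra v$, where $u$ and $v$ are eigenvectors for the largest and smallest eigenvalues. The integral has diamond norm at most $2\Gamma\sup_t\|\mathcal R(t)\|_\diamond$, which proves the lower bound. The upper bound follows from Gr\"onwall's inequality.
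\end{proof}

\end{document}
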